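# A Sharp Threshold for Error Estimation in Randomized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a sketched matrix product can be estimated by bootstrapping a small pilot sketch and extrapolating to larger sketch sizes. Existing guarantees for this procedure are tied to a particular norm, and they restrict either the dimensions or the spectra of the inputs. We determine when it works for all operator norms at once, and for arbitrary inputs. The answer is governed by an effective rank $r$. For Gaussian sketches, a pilot with $t_0\gg r$ rows determines the error quantiles at every sketch size $t\ge t_0$ to within a factor $1+o(1)$. For sketches with i.i.d. sub-Gaussian entries and inputs with $n$ rows, $t_0\gg r+\log^8 n$ suffices. A Gaussian sketch can have vanishing relative error only if it has many more than $r$ rows, so every such sketch reveals its own error. Two impossibility theorems show that this statement is sharp. First, when the sketch size is any fixed multiple of $r$, no estimator is uniformly consistent. In particular, the entrywise error of a $d\times d$ product is uniformly estimable if and only if $\log d=o(t)$. Second, outside the class of operator norms, even the error of an accurate sketch may be undetermined to within a factor of 2.

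**Keywords:** matrix sketching, bootstrap methods, operator norms, effective rank, Gaussian approximation

## 1. Introduction

A randomized matrix computation returns an answer of unknown accuracy. Worst-case bounds give the order of the error, but their constants are seldom good enough for deciding how large a sketch to use. Lopes, Wang and Mahoney (2019) proposed to read the error off the sketch itself with a bootstrap, and they justified this for matrix multiplication in the entrywise norm. Later work treated the spectral norm, by different methods and under different assumptions.

These results leave a basic question open: when does a sketch contain enough information to determine its own error? Ideally, error estimation would need no assumption beyond what makes the sketch useful in the first place. We prove that this is so for Gaussian sketches in every operator norm, and we show where it stops being so.

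### 1.1 Randomized matrix multiplication

Let $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$ be fixed, and let $S\in\mathbb R^{t\times n}$ be random with $\mathbb E[S^TS]=I_n$. The sketches $\tilde A=SA$ and $\tilde B=SB$ give the unbiased approximation $\tilde A^T\tilde B$ to $A^TB$ (Drineas et al., 2006; Sarlós, 2006). We take the entries of $\sqrt t\,S$ to be i.i.d. and sub-Gaussian. In statistical terms, $\tilde A^T\tilde B$ is a sample cross-covariance matrix.

### 1.2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ be compact sets, symmetric about the origin, and put
$$\|M\|=\max_{x\in\mathcal X,\ y\in\mathcal Y}x^TMy .\tag{1}$$
Every operator norm between finite-dimensional normed spaces has this form. The error and its quantiles are
$$\varepsilon_t=\|\tilde A^T\tilde B-A^TB\|,\qquad q_{1-\alpha}(t)=\inf\{q:\mathbb P(\varepsilon_t\le q)\ge1-\alpha\}.$$

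**The estimation problem.** We are given only the sketches $\tilde A,\tilde B$ from a pilot of size $t_0$. We want to estimate $q_{1-\alpha}(t)$ for all $t\ge t_0$ with small relative error, uniformly over the inputs, their dimensions and the norm.

### 1.3 Contributions

Our main result (Theorem 1 and Corollary 2) is that the extrapolated bootstrap solves this problem once $t_0$ is large compared with an effective rank $r$, defined in Section 2. There is no dependence on $d$, $d'$ or the geometry of the norm. For Gaussian sketches there is no dependence on $n$ either. Moreover, $r=o(t)$ is necessary for a Gaussian sketch to be accurate, and this condition can be checked from the sketch (Proposition 3).

We then prove two converses that apply to all estimators. Theorem 4 shows that the condition $r=o(t)$ cannot be relaxed to $r\le\gamma t$ for any fixed $\gamma>0$, even in the entrywise norm and without extrapolation. Theorem 5 shows that operator norms cannot be replaced by arbitrary norms.

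The positive results rest on a dimension-free central limit theorem for operator norms of weighted sample covariance matrices (Proposition 6).

### 1.4 Related work

The bootstrap and the extrapolation rule studied here are due to Lopes et al. (2019). Their analysis concerns the entrywise norm, with $d$ and $t$ polynomially related, and it builds on the theory of maxima of sums (Chernozhukov et al., 2013, 2016). That theory now gives nearly $t^{-1/2}$ rates for general covariance matrices (Chernozhukov et al., 2026; Lopes and Masini, 2026). Its bounds grow with the logarithm of the number of terms in the maximum, which is unrestricted in (1).

For the spectral norm, Han et al. (2018) and Giessing (2023) limit the dimension or the effective rank to a small power of $t$. Lopes et al. (2023) and Lopes (2022) assume polynomial eigenvalue decay, which keeps the effective rank bounded. The latter paper asks whether the effective rank can replace the decay profile. Zhang et al. (2024) allow proportional dimension, but they simulate from a specified covariance matrix.

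Most of these results use the Kolmogorov metric, which resolves finer fluctuations than our metric does, and our theorems do not imply them. We measure relative error, which is what matters for bounding $\varepsilon_t$ and choosing $t$, and we find the full range of validity in that sense.

The effective rank in a general normed space comes from Koltchinskii and Lounici (2017), who determined the Gaussian covariance error up to constants. Mendelson (2016) gives upper bounds for general product processes. Han (2022) found the exact first-order Gaussian error in the spectral norm, as a function of the unknown covariance.

Our proofs combine Lindeberg's method with a soft maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013), and they use the two-copy argument of Hoeffding (1952). De et al. (2024) and Nadimpalli (2026) show that the fine structure of a Gaussian supremum can be replaced by deterministic shifts. Our treatment of fine structure has a similar aim, but it must survive a change of distribution. Theorem 4 uses a sparse mixture of the kind studied by Ingster (1997).

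**Outline.** Section 2 defines the effective rank, Section 3 describes the method, and Section 4 states the results. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Preliminaries

**Notation and terminology.** We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms of a vector. The $L^p$, sub-exponential and sub-Gaussian norms of a random variable are $\|\cdot\|_{L^p}$, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The letter $g$ denotes a standard Gaussian vector, and $g_0,g_0'$ denote independent standard Gaussian scalars. Unless stated otherwise, the constants $C,c>0$ and those implicit in $\asymp$ depend only on the constant $K$ in Assumption 1 below.

**The effective rank.** Define
$$\rho_A=\max_{x\in\mathcal X}|Ax|,\qquad w_A=\mathbb E\max_{x\in\mathcal X}\langle g,Ax\rangle,\qquad r_A=w_A^2/\rho_A^2,$$
and define $\rho_B,w_B,r_B$ in the same way from $B$ and $\mathcal Y$. We exclude the trivial case $\rho_A\rho_B=0$. The effective rank and the scale of the problem are
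$$r=\min(r_A,r_B),\qquad \sigma=\rho_A\rho_B\sqrt{\max(r_A,r_B)}.$$
Note that $r\ge2/\pi$, and that $r$ involves only the smaller of the two ranks.

**Examples of norms.**

- *Entrywise norm.* Both sets are $\ell_1$ balls, and $r_A\le2\log(2d)$. The rank can be much smaller if the columns are correlated or have unequal lengths.
- *Spectral norm.* Both sets are Euclidean balls, and $r_A$ is at most the stable rank of $A$.
- *Maximum absolute row sum.* Here $\mathcal X$ is the $\ell_1$ ball and $\mathcal Y$ is the cube, so $r\le2\log(2d)$ for all $A$ and $B$.
- *Sparse spectral norm.* Both sets consist of $k$-sparse unit vectors, and $r_A\le Ck\log(ed/k)$.

## 3. Methodology

### 3.1 Intuition for a dimension-free approximation

Let $s_1,\dots,s_t$ be the rows of $\sqrt t\,S$. The error and its bootstrap analogue are both maxima of $u^TXv$ over $u\in A\mathcal X$ and $v\in B\mathcal Y$, where $X=\sum_i a_i(s_is_i^T-I)$. Only the weights $a_i$ differ. We therefore want to show that $X$ can be replaced by a Gaussian matrix whenever the weights are small.

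The usual approach is to discretize the index sets, and it fails here. Consider the entrywise norm, and let $A=B$ have one unit column together with $d$ orthogonal columns of length $10/\sqrt{\log d}$. Then $r$ is bounded. Yet the error is driven by products of the long column with the short ones, and their number can be arbitrarily large compared with $t$.

Instead, we write $u=\bar u+x$ and $v=\bar v+y$, with $\bar u,\bar v$ in coarse nets, and discard only $x^TXy$. The maxima of $\bar u^TXy$ and $x^TX\bar v$ are not small, but each is a convex function of a single vector. After smoothing, the mean response of such a function to one more row depends, to leading order, only on second moments. This lets us run Lindeberg's method while paying only for the coarse nets.

### 3.2 Multiplier bootstrap algorithm

> **Algorithm 1** (Lopes et al., 2019, with general multipliers).
> **Input:** sketches $\tilde A,\tilde B$ with $t_0$ rows.
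> 1. Draw multipliers $\xi_1,\dots,\xi_{t_0}$ independently of $S$, and let $\bar\xi$ be their average.
> 2. Compute $\varepsilon^\star=\|\tilde A^T(\operatorname{diag}(\xi)-\bar\xi I)\tilde B\|$.
>
> **Return:** the $(1-\alpha)$-quantile $\hat q_{1-\alpha}$ of $\varepsilon^\star$ given $S$.

As usual, we analyze the exact conditional quantile, which is approximated in practice by repeating the two steps. We allow three kinds of multipliers, each with an associated factor $m$:

- i.i.d. random signs, with $m=1$;
- i.i.d. standard Gaussians, with $m=\log(et_0)$;
- multinomial counts (the non-parametric bootstrap), with $m=\log^2(et_0)$.

The last two were used by Lopes et al. (2019). Random signs attain the optimal range.

### 3.3 Extrapolation

For $t\ge t_0$, the estimate of $q_{1-\alpha}(t)$ is
$$\hat q^{\,\rm ext}_{1-\alpha}(t)=\sqrt{t_0/t}\;\hat q_{1-\alpha}.$$
Given a tolerance, the selected sketch size $\hat t$ is the least $t\ge t_0$ at which this estimate meets the tolerance. We write $t^*$ for the corresponding size defined by the true curve $q_{1-\alpha}$.

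## 4. Main results

**Wasserstein metric.** For laws on a Euclidean space, $d_W(P,Q)$ is the supremum of $|\int f\,dP-\int f\,dQ|$ over 1-Lipschitz functions $f$. It controls the Lévy–Prohorov metric through $d_{\rm LP}^2\le d_W$. We apply it to the scale-free variables
$$Z_t=\sqrt t\,\varepsilon_t/\sigma,\qquad Z^\star=\sqrt{t_0}\,\varepsilon^\star/\sigma .$$

### 4.1 Statements of results

**Assumption 1.** The entries of $\sqrt t\,S$ are i.i.d. copies of a variable $s_{11}$ whose law does not depend on $t$. It has mean 0, variance 1 and $\|s_{11}\|_{\psi_2}\le K$. We put $L=1$ if $s_{11}$ is Gaussian, and $L=\log(en)$ otherwise.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose Assumption 1 holds, and that*
$$\gamma:=\frac{m\,(r+L^8)}{t_0}\le1 .$$
*Then, for all inputs $A,B$ and every norm of the form (1),*
$$\mathbb E\Big[\sup_{t\ge t_0}d_W\big(\mathcal L(Z_t),\,\mathcal L(Z^\star|S)\big)\Big]\le C\gamma^{c_0}.$$

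**Corollary 2.** *In the setting of Theorem 1, fix $\alpha\in(0,1/2]$ and put $\omega=\gamma^{c_0/3}$. Suppose that $\operatorname{var}(s_{11}^2)>0$ or $r\ge50$. Then, with probability at least $1-C\omega$,*
$$\sup_{t\ge t_0}\left|\frac{\hat q^{\,\rm ext}_{1-\alpha}(t)}{q_{1-\alpha}(t)}-1\right|\le C\omega,\qquad\text{and}\qquad\left|\frac{\hat t}{t^*}-1\right|\le C\omega\ \text{ for every tolerance.}$$
*Here $C$ may also depend on $\alpha$ and, if $r<50$, on $\operatorname{var}(s_{11}^2)$.*

**Remarks.** It follows that $(1+C\omega)\hat q^{\,\rm ext}_{1-\alpha}(t)$ bounds $\varepsilon_t$ with probability at least $1-\alpha-C\omega$, whether or not the final sketch reuses the pilot. The extra hypothesis only excludes sign sketches at small rank, where the error can vanish identically. The proof gives $c_0=1/200$, which we do not expect to be near the truth. The content of the theorem is the linear dependence on $r$.

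Non-Gaussian sketches do need some condition on $n$. Take a sign sketch, sign multipliers and the entrywise norm, with $A=e_1$ and $B=[e_2,\dots,e_n]$. Then $r=2/\pi$ and $\varepsilon^\star\le2$, while $\sqrt t\,\varepsilon_t$ is of order $\sqrt{\log n}$ for large $t$. Extrapolation therefore fails when $\log n\gg t_0$.

The next result relates the condition on $r$ to the accuracy of the sketch. Part (a) is due to Koltchinskii and Lounici (2017) when $A=B$ and $\mathcal X=\mathcal Y$.

**Proposition 3.** *For Gaussian sketches, all inputs, and every norm of the form (1):*

*(a) $\mathbb EZ_t\asymp1+\sqrt{r/t}$.*

*(b) $\mathbb EZ^\star\asymp1+\sqrt{mr/t_0}$ for sign or Gaussian multipliers and $t_0\ge2$.*

*(c) Let $\tilde a_i$ be the rows of the pilot sketch $\tilde A$. Put $\hat w_A=t_0^{-1/2}\sum_i\max_{x\in\mathcal X}\langle\tilde a_i,x\rangle$ and $\hat\rho_A=\max_{x\in\mathcal X}|\tilde Ax|$. Then $\hat w_A^2/\hat\rho_A^2\asymp\min(r_A,t_0)$ with probability at least $1-Ce^{-ct_0}$, and likewise for $B$.*

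**Remarks.** Since $\|A^TB\|\le\rho_A\rho_B$, part (a) gives $\mathbb E\varepsilon_t\ge c\sqrt{r/t}\,\|A^TB\|$. Hence, whenever the expected relative error of a Gaussian sketch tends to zero, the bootstrap with sign multipliers is consistent. Part (b) shows that the distance in Theorem 1 diverges for *every* sequence of inputs with $mr/t_0\to\infty$. In particular, Gaussian multipliers really do lose a logarithm. Part (c) says that the pilot reveals whether it is large enough.

### 4.2 Limits on all estimators

We say that a family of problems, indexed by $t$, is *not estimable within a factor $\kappa$* if
$$\limsup_{t\to\infty}\ \inf_{A,B}\ \mathbb P\big(\varepsilon_t\le\hat e_t\le\kappa\,\varepsilon_t\big)\le\tfrac12$$
for all possibly randomized statistics $\hat e_t=\hat e_t(\tilde A,\tilde B)$, and if the same holds with $q_{1-\alpha}(t)$ in place of $\varepsilon_t$ for each $\alpha\in(0,1)$. The infimum runs over the family. The statistic sees the full sketches of size $t$, so no extrapolation is involved.

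**Theorem 4.** *Consider Gaussian sketches and the entrywise norm. For every $\gamma>0$ there is $\kappa>1$ such that the family of inputs with $\log\max(d,d')\le\gamma t$ is not estimable within a factor $\kappa$.*

With Corollary 2, this settles the entrywise problem for Gaussian sketches. If $d=d'$, then $q_{1-\alpha}(t)$ can be estimated with vanishing relative error, uniformly over the inputs, **if and only if $\log d=o(t)$**.

For the last result, let $\|\cdot\|_{(k)}$ be the Ky Fan norm, which is the sum of the $k$ largest singular values.

**Theorem 5.** *Consider Gaussian sketches. There are integers $k_t$ and families of inputs with $A=B$ such that, with error measured in $\|\cdot\|_{(k_t)}$, the ratio $\mathbb E\varepsilon_t/\|A^TA\|_{(k_t)}$ tends to zero uniformly, but the families are not estimable within any factor $\kappa<2$.*

## 5. Conclusions and extensions

For operator norms, the sketch size at which a Gaussian sketch becomes accurate also suffices for estimating its error. The pilot can be much smaller still. For a tolerance $\tau\rho_A\rho_B$ with $\tau\to0$, a pilot of order $r/\tau$ rows identifies the required size, which is of order $\max(r_A,r_B)/\tau^2$, to within a factor $1+o(1)$.

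**Extensions.** Three questions remain open. The first is the optimal exponent in Theorem 1. The second is the treatment of row sampling and Hadamard sketches, which our proof does not cover because it uses independence within each row. The third is to describe the norms beyond (1) for which accuracy implies estimability.

# Appendices

**Outline of appendices.** Appendix A states the comparison result and derives Theorem 1 and Corollary 2. Appendix B proves the comparison result, using a lemma proved in Appendix C. Appendices D, E and F prove Proposition 3, Theorem 4 and Theorem 5. Appendix G collects standard facts (F1)–(F4) and two technical lemmas.

**Conventions used in proofs.** Rescaling $A$ and $B$ does not change $r$, $Z_t$ or $Z^\star$. In Appendices A–D and G we therefore assume that
$$w_A=w_B=w:=\sqrt r,\qquad\text{so that}\qquad\max(\rho_A,\rho_B)=1,\quad\sigma=w\ge\sqrt{2/\pi}.$$

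## Appendix A. Gaussian and bootstrap approximations

### A.1 Weighted sums and their Gaussian counterparts

Let $U=A\mathcal X$ and $V=B\mathcal Y$, and put $N(M)=\max_{u\in U,v\in V}u^TMv$. Let $s$ be a generic row of $\sqrt t\,S$. Let $Y,Y_1,Y_2,\dots$ be independent centered Gaussian symmetric matrices with the same covariance as $ss^T-I$. For a weight vector $a$, define
$$X(a)=\sum_ia_i(s_is_i^T-I),\qquad Y(a)=\sum_ia_iY_i,\qquad Z=N(Y)/w .$$
Then $Z_t=N(X(a))/w$ for $a_i=t^{-1/2}$. Also, $Z^\star=N(X(a))/w$ for $a_i=(\xi_i-\bar\xi)/\sqrt{t_0}$, because these weights sum to zero. A direct calculation gives
$$\operatorname{cov}(Yu)=|u|^2I+uu^T+\big(\operatorname{var}(s_{11}^2)-2\big)\operatorname{diag}(u_1^2,\dots,u_n^2).\tag{2}$$
The variable $Z$ is a $C$-Lipschitz function of a standard Gaussian vector, and $\mathbb EZ\le C$ by Lemma 8.

**Proposition 6 (Gaussian approximation).** *Let $a,a'$ be deterministic weight vectors of the same length. Put $\nu=\max(1,|a|,|a'|)$, $\mu=\max(|a|_\infty,|a'|_\infty)$ and $\eta=\mu(w+L^4)$. Then the laws of*
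$$\tfrac1w\big(N(X(a)),\,N(X(a'))\big)\qquad\text{and}\qquad\tfrac1w\big(N(Y(a)),\,N(Y(a'))\big)$$
*are within $C\nu(\eta^{1/27}+\eta)$ of each other in $d_W$.*

### A.2 Proof of Theorem 1

Put $\theta=\gamma^{1/54}$. Proposition 6 gives $d_W(\mathcal L(Z_t),\mathcal L(Z))\le C\theta$ for every $t\ge t_0$. It remains to compare $\mathcal L(Z^\star|S)$ with $\mathcal L(Z)$.

Let $a,a'$ be independent draws of the bootstrap weights, and let $Z_1^\star,Z_2^\star$ be the resulting variables for the same $S$. For each of the three kinds of multipliers,
$$\mathbb E(|a|^2-1)^2\le C/t_0,\qquad\mathbb E\langle a,a'\rangle^2\le1/t_0,\qquad\mathbb E|a|_\infty^2\le Cm/t_0 .$$
In the multinomial case, $t_0|a|^2$ is Pearson's statistic, with mean $t_0-1$ and variance at most $2t_0$. The second bound holds because $\operatorname{cov}(a)\preceq I/t_0$.

Let $\Gamma$ be the Gram matrix of $a,a'$. Given the weights, $(Y(a),Y(a'))$ has the law of $\Gamma^{1/2}$ applied to $(Y_1,Y_2)$. Its normalized pair of norms is therefore within $C\|\Gamma^{1/2}-I\|_F\le C\|\Gamma-I\|_F$ of two independent copies of $Z$. Applying Proposition 6 conditionally on the weights, and then Cauchy–Schwarz, we obtain
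$$d_W\big(\mathcal L(Z_1^\star,Z_2^\star),\,\mathcal L(Z)\otimes\mathcal L(Z)\big)\le C\theta.\tag{3}$$

For $h\in(0,1]$, let $f_x(y)=\min\{1,(y-x)_+/h\}$ and $e_x=\mathbb E[f_x(Z^\star)|S]-\mathbb Ef_x(Z)$. The two bootstrap variables are conditionally independent, so (3) gives
$$\mathbb Ee_x^2=\mathbb E\prod_{i=1}^2\big(f_x(Z_i^\star)-\mathbb Ef_x(Z)\big)\le C\theta/h .$$
The function $x\mapsto\mathbb Ef_x(Z)$ is the survival function of $Z$ minus an independent uniform variable on $[0,h]$. On the line, $d_W$ is the $L^1$ distance between survival functions. Hence
$$d_W\big(\mathcal L(Z^\star|S),\mathcal L(Z)\big)\le h+\int_{-h}^\infty|e_x|\,dx .$$
The integral over $x\ge x_0$ has expectation at most
$$\mathbb E(Z^\star-x_0)_++\mathbb E(Z-x_0)_+\le C\theta+2\,\mathbb E(Z-x_0)_+ .$$
By Gaussian concentration, this is at most $C\theta$ for $x_0=C\sqrt{\log(e/\theta)}$. Taking $h=\theta^{1/3}$ bounds the expected distance by $C\theta^{1/3}\sqrt{\log(e/\theta)}\le C\gamma^{1/200}$. ∎

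### A.3 Proof of Corollary 2

We first show that $\mathbb EZ\ge c$. By symmetry we may assume that $U$ contains a unit vector $u$, and then $N(Y)\ge\max_{v\in V}\langle Yu,v\rangle$.

The matrix (2) is affine in $\operatorname{var}(s_{11}^2)$. It is positive semidefinite when this variance is 0, and it dominates $I$ when the variance is at least 2. Thus it dominates $\min\{1,\operatorname{var}(s_{11}^2)/2\}I$, which handles the first hypothesis.

For the second, let $\Pi$ project onto the at most three coordinates with $u_k^2>1/4$. Then $\operatorname{cov}(Yu)+2\Pi\succeq I/2$, so $\mathbb EN(Y)\ge w/\sqrt2-\sqrt6$. This is at least $w/3$ when $r\ge50$.

Let $Q$ be the quantile function of $Z$. The median and mean of a seminorm of a Gaussian vector are comparable, so $Q(1-\alpha)\ge c$. Gaussian isoperimetry gives $Q(p')-Q(p)\le C(\Phi^{-1}(p')-\Phi^{-1}(p))$ for $p<p'$, where $\Phi$ is the normal distribution function.

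We may assume that $\omega$ is small. By the proof of Theorem 1 and Markov's inequality, with probability at least $1-C\omega$, the law $\mathcal L(Z^\star|S)$ and all the laws $\mathcal L(Z_t)$ are within $C\omega^2$ of $\mathcal L(Z)$ in $d_W$. They are then within $C\omega$ in $d_{\rm LP}$. Their $(1-\alpha)$-quantiles lie between $Q(1-\alpha-C\omega)-C\omega$ and $Q(1-\alpha+C\omega)+C\omega$, so each equals $(1+O(\omega))Q(1-\alpha)$. This proves the first claim. The second follows from it, since $1/t_0\le\omega$. ∎

## Appendix B. Proof of Proposition 6

By rescaling the weights, we may assume $\nu=1$. If $\eta$ exceeds a small constant, then the result follows from Lemma 8, which bounds the mean of each coordinate by $C(1+\mu w)\le C\eta$. Otherwise, set
$$\lambda=\eta^{1/27},\qquad\delta=\lambda^6\min(1,w/L),\qquad\beta=\frac{w}{\lambda\delta^2}.$$
Then $\lambda$ is small, and
$$\beta\ge\frac w\lambda,\qquad\frac{\mu\beta^2}{w}\le C\eta\lambda^{-26}=C\lambda,\qquad\mu\beta\le C\lambda^2,\qquad\mu\le\min\Big(\frac\lambda w,\frac{\lambda^6}{\sqrt L}\Big).\tag{4}$$

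### B.1 A smooth surrogate for the norm

For a nonempty compact set $T\subset\mathbb R^n$, define
$$\phi_T(z)=\mathbb E\max_{y\in T}\langle y,z+\sqrt\tau\,g\rangle,$$
where $\tau$ is uniform on $[\lambda^2,2\lambda^2]$ and independent of $g$. Randomizing $\tau$ makes the response of $\phi_T$ to further noise nearly linear in the variance of that noise. The following lemma is the key step.

**Lemma 7.** *Suppose that $\max_{y\in T}|y|\le\delta$ and $\mathbb E\max_{y\in T}|\langle g,y\rangle|\le2w$. Fix $z$, and let*
$$R(h)=\phi_T(z+h)-\phi_T(z)-\langle\nabla\phi_T(z),h\rangle .$$
*There is a number $D=D(T,z,\lambda)$ such that, for $|u|\le1$, $|b|\le\mu$, and both $\Delta=ss^T-I$ and $\Delta=Y$,*
$$\|R(b\Delta u)\|_{L^2}\le\frac{Cb^2w}{\lambda},\qquad\|R(b\Delta u)\|_{\psi_1}\le C|b|,\qquad\big|\mathbb ER(b\Delta u)-b^2|u|^2D\big|\le C\lambda wb^2 .$$

By (F4), the sets $U$ and $V$ contain $\delta$-nets whose product $\mathcal J$ satisfies $\log|\mathcal J|\le Cw^2/\delta^2$. For a net point $\bar u$, let $T_{\bar u}=\{u-\bar u:u\in U,\ |u-\bar u|\le\delta\}$, and define $T_{\bar v}$ from $V$ in the same way. These sets satisfy the hypotheses of Lemma 7. For symmetric $M$ and $j=(\bar u,\bar v)\in\mathcal J$, put
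$$F_j(M)=\bar u^TM\bar v+\phi_{T_{\bar v}}(M\bar u)+\phi_{T_{\bar u}}(M\bar v),\qquad F(M)=\frac1\beta\log\sum_{j\in\mathcal J}e^{\beta F_j(M)}.$$
Expanding $(\bar u+x)^TM(\bar v+y)$ shows that
$$|F(M)-N(M)|\le\max_{x,y}|x^TMy|+C\lambda w+\beta^{-1}\log|\mathcal J|,$$
where $x$ and $y$ range over the vectors of length at most $\delta$ in $U-U$ and $V-V$. The last term is at most $C\lambda w$. If $M$ is any of $X(a),X(a'),Y(a),Y(a')$, then Lemma 8 bounds the mean of the first term by $C(\delta w+\mu w^2)$. Hence
$$\mathbb E|F(M)-N(M)|\le C\lambda w .\tag{5}$$

### B.2 The effect of one row

Fix a symmetric matrix $M$ and a scalar $b$ with $|b|\le\mu$. Let $\Delta$ be either of the matrices in Lemma 7. We can write
$$x_j:=F_j(M+b\Delta)-F_j(M)=b\,\ell_j+R_j .$$
Here $\ell_j$ is a sum of three terms $y^T\Delta y'$ with fixed vectors $|y|,|y'|\le1$, and $R_j$ is a sum of two remainders of the type in Lemma 7. The variables $\ell_j$ are centered, and their joint covariances are the same for both choices of $\Delta$. Also, $\|\ell_j\|_{\psi_1}\le C$ and $\|x_j\|_{\psi_1}\le C|b|$.

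Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $e^{\beta F_j(M)}$. These weights do not depend on $\Delta$. With $z_j=\beta(x_j-\langle x\rangle)$, we have
$$H:=F(M+b\Delta)-F(M)=\langle x\rangle+\beta^{-1}\log\langle e^z\rangle .$$
The number $y=\langle e^z\rangle-1$ satisfies $0\le y\le\langle z^2e^{|z|}\rangle$ and $|y-\tfrac12\langle z^2\rangle|\le\langle|z|^3e^{|z|}\rangle$. Since $|\log(1+y)-y|\le y^{3/2}$, Jensen's inequality gives
$$\big|\log\langle e^z\rangle-\tfrac12\langle z^2\rangle\big|\le2\langle|z|^3e^{2|z|}\rangle .$$
The right side has $L^3$ norm at most $C(\beta|b|)^3$, because $\beta|b|$ is small by (4). Therefore
$$H=\langle x\rangle+\tfrac\beta2\big\langle(x-\langle x\rangle)^2\big\rangle+\mathcal E,\qquad\|\mathcal E\|_{L^3}\le C\beta^2|b|^3 .$$
Using $\|R_j\|_{L^2}\le Cb^2w/\lambda\le C\beta b^2$, we conclude that
$$\|H\|_{L^3}\le C|b|,\qquad\|H-b\langle\ell\rangle\|_{L^2}\le C\beta b^2,\tag{6}$$
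$$\mathbb EH=\langle\mathbb ER\rangle+\tfrac12\beta b^2\,\mathbb E\big\langle(\ell-\langle\ell\rangle)^2\big\rangle+O(\beta^2|b|^3).$$
By the last bound in Lemma 7, the values of $\mathbb EH$ for the two choices of $\Delta$ differ by at most
$$C(\lambda wb^2+\beta^2|b|^3).\tag{7}$$

### B.3 Replacing the rows

A 1-Lipschitz function on $\mathbb R^2$ is uniformly within $C\lambda$ of a function $\psi$ whose derivatives of order $k=1,2,3$ are bounded by $C\lambda^{1-k}$. In $\mathbb E\psi(F(X(a))/w,F(X(a'))/w)$, replace $s_is_i^T-I$ by $Y_i$, one index at a time.

At step $i$, condition on the other summands and put $b_i=\max(|a_i|,|a_i'|)$. Let $H,H'$ be the increments of the two values of $F$ caused by the $i$th summand, and expand $\psi$ to second order in $(H,H')/w$. The first moments are compared by (7). By (6), the moments $\mathbb EH^2$, $\mathbb EHH'$ and $\mathbb EH'^2$ agree for the two choices of $\Delta$ up to $C\beta b_i^3$, and the third absolute moments are at most $Cb_i^3$. The cost of the step is thus at most
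$$C\lambda b_i^2+Cb_i^3\Big(\frac{\beta^2}w+\frac\beta{\lambda w^2}+\frac1{\lambda^2w^3}\Big)\le Cb_i^2\Big(\lambda+\frac{\mu\beta^2}w\Big)\le C\lambda b_i^2 .$$
Since $\sum_ib_i^2\le2$, the total cost is at most $C\lambda$. Together with (5), this proves the proposition. ∎

## Appendix C. Proof of Lemma 7

The function $\phi_T$ is convex and $\delta$-Lipschitz, and Gaussian integration by parts gives $\nabla^2\phi_T\preceq(\delta/\lambda)I$. Thus $R$ is convex, nonnegative, $2\delta$-Lipschitz and nondecreasing along rays from the origin. Nonnegativity and the Hessian bound imply
$$|\nabla R|^2\le2(\delta/\lambda)R,\qquad\text{so that }\sqrt R\text{ is }\sqrt{\delta/\lambda}\text{-Lipschitz.}\tag{8}$$

**Step 1: Gaussian increments.** Let $P(v)=\mathbb E\max_{y\in T}\langle y,z+\sqrt v\,g\rangle$. This function is nondecreasing, and it is $(w/\lambda)$-Lipschitz on $[\lambda^2,\infty)$. For real $x$,
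$$\mathbb ER(xg)=\lambda^{-2}\int_0^{x^2}\big[P(2\lambda^2+v)-P(\lambda^2+v)\big]\,dv .$$
Define $D=\lambda^{-2}[P(2\lambda^2)-P(\lambda^2)]\in[0,w/\lambda]$. Then
$$\mathbb ER(xg)\le x^2w/\lambda,\qquad|\mathbb ER(xg)-x^2D|\le x^4w/\lambda^3.\tag{9}$$

**Step 2: Moments.** Apply Gaussian concentration to $R$ and to $\sqrt R$, and then apply (F1) to the convex function $R^p$. For $p\ge1$ this gives
$$\|R(xs)\|_{L^p}\le C\big(x^2w/\lambda+|x|\sqrt p\big),\qquad\|R(xs)\|_{L^4}\le Cx^2w/\lambda.\tag{10}$$
The same bounds hold with $Yu$ in place of $s$, since $\operatorname{cov}(Yu)\preceq CI$. As $|b|w\le\lambda$, the first two claims follow for $\Delta=Y$.

For $\Delta=ss^T-I$, we have $\Delta u=\zeta s-u$, where $\zeta=\langle s,u\rangle$ is sub-Gaussian. Monotonicity along rays and Cauchy–Schwarz give
$$\mathbb ER(b\zeta s)^p\le\sum_{k\ge1}\sum_\pm\mathbb P(|\zeta|\ge k-1)^{1/2}\,\|R(\pm bks)\|_{L^{2p}}^p .$$
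Insert (10), and use $\sum_ke^{-ck^2}k^q\le(Cq)^{q/2}$ for $q\ge1$. This yields $\|R(b\zeta s)\|_{L^2}\le Cb^2w/\lambda$ and $\|R(b\zeta s)\|_{L^p}\le C|b|p$. By (8), $R(b\Delta u)\le2R(b\zeta s)+2b^2\delta/\lambda$, so the first two claims hold in this case too.

**Step 3: The mean at a fixed multiple of $s$.** We claim that, for all real $x$,
$$|\mathbb ER(xs)-x^2D|\le Cx^2w\big(\lambda+|x|\sqrt L/\lambda^5\big).\tag{11}$$
For $|x|>\lambda^4/\sqrt L$ this follows from (10), and for Gaussian $s$ it follows from (9).

In the remaining case, condition on $\tau$ and apply Lemma 9, with $\theta=\lambda^2$, to the coordinates of $\sqrt\tau g+xs$ one at a time. It shows that $\mathbb ER(xs)$ lies between the two numbers $\mathbb ER(\sqrt{1\pm\lambda^2}\,xg)$, up to an error $Cn\lambda e^{-y}$, where $y=c\lambda^6/x^2$. Since $y\ge cL/\lambda^2\ge2\log n$, we have
$$ne^{-y}\le e^{-y/2}\le Cy^{-4}\le Cx^8/\lambda^{24}\le Cx^2 .$$
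Now (11) follows from (9) and $\lambda^2D\le\lambda w$.

**Step 4: Decoupling $\zeta$ from $s$.** Let $s'$ be an independent copy of $s$. For a differentiable convex function $f$, the Efron–Stein inequality gives
$$\operatorname{var}f(s)\le\mathbb E\sum_k(\partial_kf(s))^2(s_k-s_k')^2\le\big\||\nabla f(s)|^2\big\|_{L^2}\,\big\|\max_k(s_k-s'_k)^2\big\|_{L^2},$$
where $k$ indexes coordinates. The last factor is at most $C\log(en)$. For Gaussian $s$ we use the Poincaré inequality instead. In both cases, (8), (10) and the choice of $\delta$ give
$$\operatorname{var}R(xs)\le CLx^4\delta w/\lambda^2\le C(\lambda^2wx^2)^2.\tag{12}$$

Round $\zeta$ to the grid $\lambda^2\mathbb Z$, either towards zero or away from zero. Call the result $\hat\zeta$, and let $p_x=\mathbb P(\hat\zeta=x)$. The two roundings give a lower and an upper bound on $R(b\zeta s)$. For either one, (12) yields
$$\Big|\mathbb ER(b\hat\zeta s)-\sum_xp_x\,\mathbb ER(bxs)\Big|\le\sum_x\sqrt{p_x\operatorname{var}R(bxs)}\le C\lambda^2wb^2\sum_xx^2\sqrt{p_x}.$$
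By Cauchy–Schwarz, the last sum is at most
$$\big(\mathbb E(1+|\hat\zeta|)^6\big)^{1/2}\Big(\sum_{x\in\lambda^2\mathbb Z}(1+|x|)^{-2}\Big)^{1/2}\le C/\lambda .$$
Next, (11) and $|b|\le\lambda^6/\sqrt L$ give $\sum_xp_x\mathbb ER(bxs)=b^2D\,\mathbb E\hat\zeta^2+O(\lambda wb^2)$. Finally, $\mathbb E\hat\zeta^2=|u|^2+O(\lambda^2)$. Hence
$$\mathbb ER(b\zeta s)=b^2|u|^2D+O(\lambda wb^2).\tag{13}$$

**Step 5: Conclusion.** Suppose random vectors $h,h'$ satisfy $\mathbb E|h-h'|^2\le Cb^2$ and $\mathbb ER(h')\le Cb^2w/\lambda$. Then (8) implies
$$|\mathbb ER(h)-\mathbb ER(h')|\le Cb^2\sqrt{\delta w}/\lambda\le C\lambda wb^2 .$$
For $\Delta=ss^T-I$, apply this with $h=b\Delta u$ and $h'=b\zeta s$, and use (13).

For $\Delta=Y$, realize $Yu$ as $\Gamma^{1/2}g$, where $\Gamma$ is the matrix (2). Then $\mathbb E|\Gamma^{1/2}g-|u|g|^2$ is at most the nuclear norm of $\Gamma-|u|^2I$, which is at most $C$. Take $h'=b|u|g$ and use (9). ∎

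## Appendix D. Proof of Proposition 3

Parts (a) and (b) follow from
$$\mathbb EN(X(a))\asymp w|a|+w^2|a|_\infty\tag{14}$$
for deterministic $a$, because the multipliers in (b) satisfy $\mathbb E|a|\asymp1$ and $\mathbb E|a|_\infty\asymp\sqrt{m/t_0}$. The upper bound in (14) is Lemma 8.

For the lower bound, write $\|z\|_V=\max_{v\in V}\langle z,v\rangle$, define $\|z\|_U$ similarly, and assume that $U$ contains a unit vector $u$. With $\zeta_i=\langle s_i,u\rangle$, the vector $X(a)u$ has the law of
$$\Big(\sum_ia_i(\zeta_i^2-1)\Big)u+\Big(\sum_ia_i^2\zeta_i^2\Big)^{1/2}g^\perp,$$
where $g^\perp$ is an independent standard Gaussian vector in $u^\perp$. Both coefficients have absolute mean at least $c|a|$. By the symmetry of $g^\perp$,
$$\mathbb EN(X(a))\ge c|a|\max\big(\|u\|_V,\,\mathbb E\|g^\perp\|_V\big)\ge c|a|w .$$
Also, keeping only the largest weight and using Jensen's inequality,
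$$\mathbb EN(X(a))\ge|a|_\infty\big(\mathbb E[\|g\|_U\|g\|_V]-1\big)\ge|a|_\infty(w^2-2),$$
since $\|g\|_U$ and $\|g\|_V$ have variance at most 1. These two bounds prove (14).

For (c), Gaussian concentration and (F2) show that $\hat w_A\asymp w_A$ and $\hat\rho_A\le C(\rho_A+w_A/\sqrt{t_0})$ with the stated probability. Evaluating at a maximizer of $|Ax|$ gives $\hat\rho_A\ge\rho_A/2$ with the same kind of probability. Considering a single row gives $\hat\rho_A\ge\hat w_A/\sqrt{t_0}$. Thus $\hat\rho_A\asymp\rho_A+w_A/\sqrt{t_0}$, and the claim follows. ∎

## Appendix E. Proof of Theorem 4

Both lower bounds use the following reduction. Suppose there are two priors on the inputs, and constants $0<x_0<x_1$, with these properties:

- the induced laws of the sketches have total variation distance $o(1)$;
- the law of $\varepsilon_t$ is the same for all inputs in the support of each prior;
- $\varepsilon_t\le x_0+o_P(1)$ under the first prior, and $\varepsilon_t\ge x_1-o_P(1)$ under the second.

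If $\kappa x_0<x<x_1$, then up to events of vanishing probability, a successful estimate is below $x$ under the first prior and above $x$ under the second. The two success probabilities sum to at most $1+o(1)$, so the family is not estimable within a factor $\kappa$. The same argument applies to the quantiles.

### E.1 A maximum of independent terms

Let $h=\gamma/3$, and let $\mathbf x_1,\dots,\mathbf x_N$ be i.i.d. $\mathcal N(0,I_t/t)$ vectors, where $N=\lceil e^{ht}\rceil$. Put $Q_k(y)=|\mathbf x_k|^2-1+\langle\mathbf x_k,y\rangle$, and define
$$H(\theta,v)=\frac{2h-\theta-\log(1-\theta)}{\theta}+\frac{\theta v}{4(1-\theta)},\qquad\Psi(v)=\min_{0<\theta<1}H(\theta,v).$$
For $v\ge0$, the function $H$ has positive second derivative in $\theta$ and diverges at both endpoints. Its minimizer $\theta_v$ is therefore smooth in $v$, and $\Psi'(v)=\theta_v/(4(1-\theta_v))>0$.

A Gaussian integral gives $\log\mathbb Ee^{t\theta Q_k(y)/2}=t\,(\theta H(\theta,|y|^2)/2-h)$. Hence
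$$\mathbb P\big(Q_k(y)>H(\theta,|y|^2)+x\big)\le e^{-t(h+\theta x/2)}.\tag{15}$$
By rotation invariance, $Q_k(y)$ is distributed as an average of $t$ copies of $g_0^2-1+|y|g_0$. For $|y|^2=v$, Cramér's theorem shows that $N\,\mathbb P(Q_k(y)>x)\to\infty$ whenever $x<\Psi(v)$. Also, $\max_k|\mathbf x_k|=O_P(1)$. So if $y$ is independent of the $\mathbf x_k$ and $|y|^2\to v$ in probability, then
$$\max_kQ_k(y)\ge\Psi(v)-o_P(1).\tag{16}$$

### E.2 The two inputs

We will choose a small $p>0$, and then a small $h'\in(0,h]$, neither depending on $t$. Put
$$v=\tfrac54p^2,\qquad\Lambda=\Psi'(v),\qquad b=-2\Lambda p,\qquad\Delta=p\sqrt{h'/8},\qquad N'=\lceil e^{h't}\rceil .$$
Let $e,e_1,\dots,e_{N'},f_1,\dots,f_N$ be orthonormal. The columns of $A$ and $B$ are, respectively,
$$f_k+a_je+\tfrac p2e_j\quad(k\le N,\ j\le N'),\qquad\qquad f_l+be\quad(l\le N).$$
Under the first prior, $a_j=p-b$ for all $j$. Under the second, one uniformly chosen coefficient $a_J$ is increased by $\Delta$. For large $t$ we have $NN'\le e^{\gamma t}$.

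Write $\mathbf x_k=Sf_k$, $z=Se$, $z_j=Se_j$ and $y_j=a_jz+\frac p2z_j$. The sketches are functions of $z$, the $\mathbf x_k$ and the $y_j$. Given $z$ and the $\mathbf x_k$, the $\chi^2$-divergence of the second law of $(y_j)$ from the first is
$$\frac{\exp(4t\Delta^2|z|^2/p^2)-1}{N'}\le\exp\big(th'(|z|^2/2-1)\big).$$
This tends to zero in probability, so the total variation distance is $o(1)$.

### E.3 The two errors

The entries of the error matrix are
$$\langle\mathbf x_k+y_j,\ \mathbf x_l+bz\rangle-1\{k=l\}-a_jb .$$
Under the first prior, with probability tending to one, every entry is within $C_\gamma p$ of $\langle\mathbf x_k,\mathbf x_l\rangle-1\{k=l\}$, where $C_\gamma$ depends only on $\gamma$. Chernoff and union bounds with the parameter $\theta_0$ give
$$\max_{k\ne l}|\langle\mathbf x_k,\mathbf x_l\rangle|\le\frac{2h-\frac12\log(1-\theta_0^2)}{\theta_0}+o_P(1),\qquad\max_k\,(1-|\mathbf x_k|^2)\le\frac{2h+\theta_0-\log(1+\theta_0)}{\theta_0}+o_P(1).$$
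Comparing power series shows that both constants are at most $\Psi(0)-\theta_0^2/3$. Fix $p$ so that $C_\gamma p<\theta_0^2/3$. Then only positive entries with $k=l$ can exceed $\Psi(0)$ in absolute value.

Under the first prior, the entries with $k=l$ equal
$$Q_k\big(pz+\tfrac p2z_j\big)-\Lambda p^2\langle z,z_j\rangle+o_P(1),$$
uniformly in $k$ and $j$. Condition on $z$ and the $z_j$. Apply (15) with $\theta=\theta_v$ and a union bound over $(k,j)$, noting that $H(\theta_v,v')=\Psi(v)+\Lambda(v'-v)$. Uniformly in $k$ and $j$,
$$Q_k\big(pz+\tfrac p2z_j\big)\le\Psi(v)+\Lambda p^2\langle z,z_j\rangle+\tfrac14\Lambda p^2\big(|z_j|^2-1\big)+2h'/\theta_v+o_P(1).$$
The terms in $\langle z,z_j\rangle$ cancel, which is the reason for the choice of $b$. The chi-squared tail bound gives $\max_j|z_j|^2-1\le2\sqrt{h'}+2h'+o_P(1)$. Since $\Psi(v)\ge\Psi(0)$, we obtain $\varepsilon_t\le x_0+o_P(1)$, where
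$$x_0=\Psi(v)+\tfrac12\Lambda p^2\sqrt{h'}+O(h').$$

Under the second prior, the entries with $j=J$ and $k=l$ equal $Q_k((p+\Delta)z+\frac p2z_J)+o_P(1)$. By (16), $\varepsilon_t\ge x_1-o_P(1)$, where
$$x_1=\Psi(v+2p\Delta+\Delta^2)=\Psi(v)+\tfrac1{\sqrt2}\Lambda p^2\sqrt{h'}+O(h').$$
For small enough $h'$ we have $x_0<x_1$, and the reduction applies. ∎

## Appendix F. Proof of Theorem 5

For each $t$, let $q$ be a large integer and put $k=t^2q$. Consider two diagonal matrices of the same size, each with trace 1:
$$\Sigma_0=\frac1{tq}I_q\oplus\frac{1-1/t}{k^2}I_{k^2},\qquad\Sigma_1=\frac1kI_k\oplus0 .$$
Prior $i$ takes $A=B=(t^{1/4}\oplus\Sigma_i)^{1/2}O$, where $O$ is a Haar orthogonal matrix. Error is measured in $\|\cdot\|_{(k)}$, so its law does not depend on $O$.

**The sketches.** Given $\tilde A\tilde A^T$, the law of $\tilde A$ is the same under both priors. Moreover, $t\tilde A\tilde A^T$ has the law of $t^{1/4}gg^T+G\Sigma_iG^T$, where $G$ is an independent standard Gaussian matrix with $t$ rows.

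Let $W_q$ be a $t\times t$ Wishart matrix with $q$ degrees of freedom. For fixed $t$, the matrix $\sqrt q\,(W_q/q-I)$ converges in total variation to a GOE matrix as $q\to\infty$ (see Bubeck et al., 2016). Now $\sqrt k\,(G\Sigma_1G^T-I)$ has the law of $\sqrt k\,(W_k/k-I)$. Also, $\sqrt k\,(G\Sigma_0G^T-I)$ has the law of $\sqrt q\,(W_q/q-I)$ plus an independent term that tends to zero in probability. Translation is continuous in $L^1$, so both converge in total variation to the same limit. Choose $q=q(t)\ge t$ so large that the distance between the two sketch laws is at most $1/t$.

**The errors.** Take $O=I$. The first row and column of the error matrix contribute at most $\sqrt2\,t^{-1/4}+2t^{-3/8}$ to its expected nuclear norm. The remaining block is $\hat\Sigma_i-\Sigma_i$, where $\hat\Sigma_i\succeq0$ has rank at most $t$. Its trace has mean 1 and tends to 1 in probability.

For $i=0$,
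$$\|\hat\Sigma_0-\Sigma_0\|_{(k)}\le\operatorname{tr}\hat\Sigma_0+1/t+1/k=1+o_P(1).$$
For $i=1$, the block has rank at most $k$, so its Ky Fan norm is its nuclear norm. This is at least $(\operatorname{tr}\hat\Sigma_1-t/k)+(k-t)/k=2-o_P(1)$.

The reduction in Appendix E applies with $x_0=1$ and $x_1=2$. Finally, $\mathbb E\varepsilon_t\le2+o(1)$ under both priors, while $\|A^TA\|_{(k)}\ge t^{1/4}$. ∎

## Appendix G. Technical lemmas

We use four standard facts (Ledoux and Talagrand, 1991, Chapters 3 and 4; Vershynin, 2018, Chapters 6–8). For a compact set $T$, write $\operatorname{rad}(T)=\max_{y\in T}|y|$ and $\mathsf w(T)=\mathbb E\max_{y\in T}|\langle g,y\rangle|$.

- **(F1) Convex domination.** If $\zeta$ is centered and $\|\zeta\|_{\psi_2}\le1$, then $\mathbb Ef(\zeta)\le\mathbb Ef(Cg_0)$ for all convex $f$. If instead $\|\zeta\|_{\psi_1}\le1$, the same holds with $Cg_0g_0'$. Both follow from symmetrization and comparison of tails, and both extend to vectors with independent coordinates.
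- **(F2) Chevet's inequality.** For a standard Gaussian matrix $G$, we have $\mathbb E\max_{x\in T,y\in T'}|x^TGy|\le C\big(\operatorname{rad}(T)\,\mathsf w(T')+\operatorname{rad}(T')\,\mathsf w(T)\big)$.
- **(F3) Decoupling.** For independent centered $\zeta_i$, an independent copy $(\zeta'_i)$, vectors $v_{ij}$ and any seminorm, $\mathbb E\|\sum_{i\ne j}\zeta_i\zeta_jv_{ij}\|\le4\,\mathbb E\|\sum_{i\ne j}\zeta_i\zeta'_jv_{ij}\|$.
- **(F4) Sudakov's inequality.** A set $T$ contains a $\delta$-net of cardinality at most $\exp(C\,\mathsf w(T)^2/\delta^2)$.

**Lemma 8.** *Let $T$ and $T'$ have radius at most $\delta$, with $\mathsf w(T),\mathsf w(T')\le2w$. If $M$ is $X(a)$ or $Y(a)$, then*
$$\mathbb E\max_{x\in T,y\in T'}|x^TMy|\le C\big(\delta w|a|+w^2|a|_\infty\big).$$

*Proof.* First consider $M_0=G^T\operatorname{diag}(a)G'$, with independent standard Gaussian matrices $G,G'$. The set $T''=\operatorname{diag}(a)G'T'$ satisfies $\mathbb E\,\mathsf w(T'')\le2w|a|$, and (F2) gives $\mathbb E\operatorname{rad}(T'')\le C(\delta|a|+w|a|_\infty)$. Applying (F2) again, conditionally on $G'$, proves the bound for $M_0$.

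The diagonal part of $M_0$ is the average of $DM_0D$ over diagonal sign matrices $D$, and each $DM_0D$ has the law of $M_0$. Hence the bound holds separately for the diagonal and off-diagonal parts of $M_0$.

The off-diagonal part of $X(a)$ is controlled by that of $M_0$, using (F3) and then (F1) twice. The diagonal part is controlled by that of $M_0$, by applying (F1) to the variables $s_{ik}^2-1$. Finally, taking equal weights and applying the central limit theorem with Fatou's lemma gives the bound $C\delta w$ for $Y$. The matrix $Y(a)$ has the law of $|a|Y$. ∎

**Lemma 9.** *Let $x,\theta\in(0,1]$, let $\zeta$ be $s_{11}$ or $-s_{11}$, independent of $g_0$, and let $f:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. Then*
$$\mathbb Ef\big(g_0+x\sqrt{1-\theta}\,g_0'\big)-Ce^{-c\theta^2/x^2}\le\mathbb Ef(g_0+x\zeta)\le\mathbb Ef\big(g_0+x\sqrt{1+\theta}\,g_0'\big)+Ce^{-c\theta^2/x^2}.$$

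*Proof.* Up to an affine function, $f$ is a mixture, with total mass at most 2, of the functions $y\mapsto(\pm y-k)_+$ with $k\ge0$. All three variables are centered, so it suffices to treat $(y-k)_+$.

Let $\pi(k)=\mathbb E(g_0-k)_+$, and let $\varphi$ be the normal density. Then $\pi''=\varphi$ and $|\pi'''(k+h)|\le(k+|h|)\varphi(k)e^{k|h|}$. If $\chi$ is $\zeta$ or $\sqrt{1\pm\theta}\,g_0'$, and $k\le1/x$, Taylor's theorem gives
$$\mathbb E(g_0+x\chi-k)_+=\mathbb E\pi(k-x\chi)=\pi(k)+\tfrac12x^2\operatorname{var}(\chi)\varphi(k)+O\big(x^3(1+k)\varphi(k)\big).$$
When $1+k\le c\theta/x$, the three expectations are therefore in the required order. For larger $k$, each is at most $Ce^{-c(1+k)^2}\le Ce^{-c\theta^2/x^2}$. ∎
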